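# A Short Proof of Global Optimality for the Four-Phase Chan-Vese Model by Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed region intensities, the discrete four-phase Chan-Vese energy equals, up to a constant, the cost of a cut in a graph of Bae and Tai. If the energy is submodular, the weights can be chosen nonnegative and one maximum flow gives a global minimizer. Otherwise some weights are negative. Bae and Tai proved that deleting the negative edges still gives a global minimizer if the residual capacities pass a local test, and that their refinement algorithm returns a global minimizer whenever it stops.

In this work, we derive both theorems from one observation: a cut that contains a negative edge also contains two particular terminal edges. If the three are treated as a single edge, the usual bound of flows by cuts remains true. The auxiliary graphs and case comparisons of the original proofs are then unnecessary. As in the original, the refinement algorithm uses weights that keep its capacities nonnegative and a solver that returns the same cut on the same graph, and its termination is not asserted.

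## 1 Introduction

Dividing an image into several regions is a basic task of image processing, and the Mumford-Shah model [13] is a standard variational formulation of it. Chan and Vese gave level set versions for two phases [3] and for several phases [15], and binary level set functions were used in [11]. Gradient descent on these energies may stop at a local minimum. Graph cuts [6, 9] avoid this difficulty when the energy is a sum of submodular terms in at most two binary variables each.

Bae and Tai [1] applied graph cuts to the discrete model with four phases and fixed region intensities. They showed that one minimum cut solves the problem if the data term is submodular. For other data terms they removed the edges of negative weight, a device known as truncation [14], and proved two optimality theorems. Theorem 5 of [1] says that truncation is exact if the residual capacities pass a test. Theorem 6 says that an iterative repair of the truncated graph is exact if it stops. The framework was developed further in [2]. Our comparisons are with the proofs in [1].

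Those proofs build an additional graph by subtracting residual capacities. They compare it with the original graph in each of the four configurations of a pixel, transfer the maximum flow to it, and apply duality there as well. A second such graph is built for the refinement algorithm.

In this paper we compare the flow directly with the cuts of the original graph, negative weights included. Each negative edge is grouped with two terminal edges, and the residual test turns out to be the capacity constraint of that group. Both theorems then follow in a few lines. The only outside result used is the max-flow min-cut theorem, applied once in each proof.

The graph, the test and the algorithm are due to [1], and the inequality on the three edges is implicit in the last case of the proof given there. Capacities on sets of edges are familiar from polymatroidal flows [10], although none of that theory is needed here. Our bound can also be read as a lower bound by reparametrization, in the sense of roof duality [7, 8]. Iterated submodular approximations of general binary energies are studied in [5]. What is contributed here is the shorter argument.

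Sections 1.1 and 2 recall the energy and the graph, and settle the submodular case. Section 3 states sufficient conditions for submodularity, whose proofs are in the appendix. Section 4 contains the main proofs and does not depend on Section 3. Propositions and theorems are numbered as in [1].

### 1.1 The discrete model and its level set representation

Let $\mathcal P$ be a finite set of pixels, and let $\mathcal N$ be a set of unordered pairs of neighbors with weights $w_{pq}\ge0$. Two functions $\phi^1,\phi^2:\mathcal P\to\{0,1\}$ assign to $p$ the phase $k(p)=1,2,3,4$ according as
$$(\phi^1_p,\phi^2_p)=(1,0),\ (1,1),\ (0,0),\ (0,1).$$
For $\nu\ge0$, the energy is
$$J(\phi^1,\phi^2)=\nu\sum_{\{p,q\}\in\mathcal N}w_{pq}\big(|\phi^1_p-\phi^1_q|+|\phi^2_p-\phi^2_q|\big)+\sum_{p\in\mathcal P}d_{k(p)}(p).\tag{1}$$
Summing over ordered pairs would only double $\nu$. In the Chan-Vese model $d_k(p)=|c_k-u^0_p|^\beta$, where $u^0$ is the image and $c_1,\dots,c_4$ are the fixed region intensities. The proofs in Sections 2 and 4 allow arbitrary real numbers $d_k(p)$.

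## 2 Minimization by graph cuts

### 2.1 Brief review of flows and cuts

Consider a finite directed graph with source $s$ and sink $t$. For a function $g$ on the edges and a set $X$ of edges, write $g(X)=\sum_{e\in X}g(e)$. A *cut* is a set $S$ of vertices with $s\in S$ and $t\notin S$, and $\delta S$ is the set of edges leaving $S$. Under real weights $\kappa$, the cost of the cut is $\kappa(\delta S)$.

A *flow* is a nonnegative function $f$ on the edges that is conserved at every vertex other than $s$ and $t$. Its value $|f|$ is the net outflow of $s$. Summing net outflows over a cut $S$ shows that $|f|$ is the flow leaving $S$ minus the flow entering it. Hence
$$|f|\le f(\delta S).\tag{2}$$

For weights $\kappa\ge0$, a *maximum flow* is a flow $f\le\kappa$ of largest value, and $\kappa-f$ is its *residual capacity*. The max-flow min-cut theorem [4] states that $|f|=\kappa(\delta S)$ for every maximum flow $f$ and every minimum cut $S$.

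### 2.2 Construction of the graph

The graph $\mathcal G$ of [1] has the vertices $s$, $t$, and $v_{p,1},v_{p,2}$ for each pixel $p$. For $\{p,q\}\in\mathcal N$ and $j=1,2$, the vertices $v_{p,j}$ and $v_{q,j}$ are joined in both directions with weight $\nu w_{pq}$. Each pixel also has six data edges, which we arrange in two rows:
$$\begin{array}{lll}
\kappa(v_{p,1},t)=A(p),&\kappa(v_{p,1},v_{p,2})=E(p),&\kappa(s,v_{p,2})=D(p),\\
\kappa(v_{p,2},t)=B(p),&\kappa(v_{p,2},v_{p,1})=F(p),&\kappa(s,v_{p,1})=C(p).
\end{array}\tag{3}$$
Suppressing $p$, we take any weights with $A,B,C,D\ge0$ such that, for some real $\sigma_p$,
$$\begin{aligned}A+E+D&=d_1+\sigma_p,&A+B&=d_2+\sigma_p,\\ C+D&=d_3+\sigma_p,&B+F+C&=d_4+\sigma_p.\end{aligned}\tag{4}$$
Such weights always exist. For large $H$, one solution is
$$\begin{gathered}A=H+d_2-d_4,\quad B=H+d_4-d_3,\quad C=D=H,\\ E=d_1+d_4-d_2-d_3,\quad F=0,\quad \sigma_p=2H-d_3.\end{gathered}\tag{5}$$

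Identify a cut $S$ with the pair $(\phi^1,\phi^2)$ in which $\phi^j_p=1$ exactly when $v_{p,j}\in S$. The left sides of (4) list the data edges of $p$ that lie in $\delta S$ in each of the four phases. Therefore
$$\kappa(\delta S)=J(\phi^1,\phi^2)+\sum_p\sigma_p,$$
and the minimum cuts of $\mathcal G$ are exactly the global minimizers of $J$.

If the submodularity condition
$$d_2(p)+d_3(p)\le d_1(p)+d_4(p)\tag{6}$$
holds at every pixel, all weights in (5) are nonnegative. One maximum flow computation then minimizes $J$. This is the first result of [1], and an instance of the construction in [9].

## 3 Analysis of the submodularity condition

Let $0\le c_1<c_2<c_3<c_4$ and $\beta\ge1$. At a pixel of intensity $I$, condition (6) for the Chan-Vese data term reads
$$|c_2-I|^\beta+|c_3-I|^\beta\le|c_1-I|^\beta+|c_4-I|^\beta.\tag{7}$$

**Proposition 1.** *Condition (7) holds if $\frac{c_1+c_2}2\le I\le\frac{c_3+c_4}2$.*

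**Proposition 2.** *If $c_2-c_1\le c_4-c_3$, then (7) holds for all $I\le\frac{c_3+c_4}2$. If $c_2-c_1=c_4-c_3$, it holds for all $I$.*

**Proposition 3.** *If (7) holds at $I$ with exponent $\beta$, it holds at $I$ with every exponent $\alpha\ge\beta$.*

**Proposition 4.** *Let $h=\min\{c_2-c_1,\,c_4-c_3\}$ and $K=\max\{L,c_4\}$, where $L\ge0$. If $\beta\ge(K/h)\ln2$, then (7) holds for all $I\in[0,L]$.*

Proposition 1 is printed in [1] with the interval $[\frac{c_2-c_1}2,\frac{c_4-c_3}2]$. That version is contained in Proposition 2, since the interval is empty unless $c_2-c_1\le c_4-c_3$.

## 4 Minimization of non-submodular energies

We now allow $E(p)$ and $F(p)$ to have either sign. For an edge $e=(a,b)$ of negative weight, call $(a,t)$ and $(s,b)$ its *companions*, and put
$$T_e=\{(a,t),\,(a,b),\,(s,b)\}.$$
This is the row of (3) containing $e$, so the triples $T_e$ are pairwise disjoint. If $e\in\delta S$, then $a\in S$ and $b\notin S$, so $T_e\subseteq\delta S$. Consequently, for every cut $S$,

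> $(*)$ $\delta S$ is the disjoint union of the triples $T_e$ of its negative edges and a set of remaining edges, all of nonnegative weight.

**Lemma.** *Let $f$ be a flow with $f\le\kappa$ on the nonnegative edges and $f(T_e)\le\kappa(T_e)$ for every negative edge $e$. Then $|f|\le\kappa(\delta S)$ for every cut $S$.*

*Proof.* Adding the hypotheses over the parts in $(*)$ gives $f(\delta S)\le\kappa(\delta S)$. Now apply (2). □

### 4.1 Truncation of negative edges

Let $\overline{\mathcal G}$ have the weights $\bar\kappa=\max\{\kappa,0\}$. Given a maximum flow, say that a negative edge $e$ of $\mathcal G$ *passes* if the residual capacities of its two companions sum to at least $-\kappa(e)$. Otherwise it *fails*. With $R_A,\dots,R_D$ denoting residual capacities, all negative edges pass exactly when
$$\begin{aligned}R_A(p)+R_D(p)&\ge-E(p)&&\text{whenever }E(p)<0,\\ R_B(p)+R_C(p)&\ge-F(p)&&\text{whenever }F(p)<0.\end{aligned}\tag{8}$$
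This is criterion (34) of [1].

**Theorem 5.** *If a maximum flow $f$ on $\overline{\mathcal G}$ satisfies (8), then every minimum cut of $\overline{\mathcal G}$ is a minimum cut of $\mathcal G$, and the two minimum costs are equal.*

*Proof.* Since $f$ vanishes on the negative edges, (8) says precisely that $f(T_e)\le\kappa(T_e)$ for each of them. Thus the Lemma applies. For a minimum cut $\bar S$ of $\overline{\mathcal G}$ and any cut $S$,
$$\kappa(\delta\bar S)\le\bar\kappa(\delta\bar S)=|f|\le\kappa(\delta S).$$
So $\bar S$ is a minimum cut of $\mathcal G$, and taking $S=\bar S$ gives equality of the costs. □

### 4.2 Refinement of the truncated cut

When a negative edge fails, the algorithm of [1] moves its weight onto a companion. To keep the capacities nonnegative, assume that
$$\kappa(g)+\kappa(e)\ge0\quad\text{for each negative edge $e$ and each companion $g$ of $e$.}\tag{9}$$
The weights (24)-(33) prescribed for the algorithm in [1] satisfy (9), and so does (5) for large $H$.

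**Algorithm 1.** Set $\kappa_0=\bar\kappa$. For $i=0,1,\dots$:

1. Compute a maximum flow $f_i$ and a minimum cut $S_i$ for $\kappa_i$. Determine which negative edges fail, using the residual capacities $\kappa_i-f_i$.
2. Obtain $\kappa_{i+1}$ from $\bar\kappa$ by adding $\kappa(e)$ to the weight of one companion of each failing edge $e$. Unless $e\in\delta S_i$, choose a companion outside $\delta S_i$.
3. Stop if $\kappa_{i+1}=\kappa_i$.

The choice in step 2 is possible, because both companions lie in $\delta S_i$ only if $e$ does. For $e=(a,b)$, it lowers $(a,t)$ when $a,b\notin S_i$, lowers $(s,b)$ when $a,b\in S_i$, and is free otherwise. This includes the rule of [1].[^1] If no edge fails at $i=0$, the algorithm stops at once, as it does there.

**Theorem 6.** *Assume (9). If $\kappa_{i+1}=\kappa_i$, then $S_i$ is a minimum cut of $\mathcal G$, and hence a global minimizer of $J$.*

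*Proof.* Write $\kappa'=\kappa_i=\kappa_{i+1}$, $f=f_i$ and $S=S_i$. Since $f\le\kappa'\le\bar\kappa$, we have $f\le\kappa$ on the nonnegative edges and $f=0$ on the negative ones.

If a negative edge $e$ fails, step 2 gives $\kappa'(T_e)=\kappa(T_e)$, so $f(T_e)\le\kappa(T_e)$. If it passes, step 2 leaves its companions at their original weights, and passing means $f(T_e)\le\kappa(T_e)$. By the Lemma, every cut of $\mathcal G$ costs at least $|f|$.

Now decompose $\delta S$ by $(*)$. On each triple, $\kappa(T_e)\le\kappa'(T_e)$. On the remaining edges $\kappa=\kappa'$, because step 2 lowers a companion in $\delta S$ only when its negative edge is in $\delta S$. Hence $\kappa(\delta S)\le\kappa'(\delta S)=|f|$. □

In [1] the unchanged graph is solved once more, and $S_{i+1}$ is returned. This equals $S_i$ provided the solver returns the same cut on the same graph. The usual choice, the set of vertices reachable from $s$ in the residual graph, has this property, since it is the smallest minimum cut. We thus recover Theorem 6 in the form given in [1].

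**Remark.** The convention on the solver is tacit in [1], and that form of the theorem needs it. Take a row of three pixels with intensities $4,0,0$, let $c=(0,1,2,4)$ and $\beta=1$, and make $\nu$ so large that only constant labelings compete. With the weights of [1], the only negative weight is $E=-1$ at the first pixel. The four phases have energies $4,5,6,8$, and under $\kappa_0$ their costs are $5,5,6,8$, up to a common constant.

Suppose the solver selects phase 1. Both companions are then saturated, the edge fails, and lowering $A$ gives the costs $4,4,6,8$. If the solver selects phase 1 again, then $\kappa_2=\kappa_1$. A solver that now switched to phase 2 would return energy $5$. Theorem 6 as stated above concerns $S_i$ and needs no such convention.

## 5 Conclusions

Both optimality theorems of Bae and Tai follow from the bound of flows by cuts, once each negative edge is counted together with its two companions. In the truncated graph, the residual test supplies the capacity constraint of each triple. At a fixed point of the refinement algorithm, the constraint is supplied either by the test or by the lowered companion. The region intensities are fixed throughout, and, as in [1], no claim is made that the test always succeeds or that the algorithm always stops.

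## A Proofs of Propositions 1-4

Put $r_k=|c_k-I|$, $M=\max\{r_1,r_4\}$ and $m=\max\{r_2,r_3\}$, and let $h$ be as in Proposition 4. Since $M=\max\{I-c_1,\,c_4-I\}$ and $m=\max\{I-c_2,\,c_3-I\}$,
$$m\le M-h.\tag{10}$$

### A.1 Proof of Proposition 1

On the given interval, $r_2\le r_1$ and $r_3\le r_4$. □

### A.2 Proof of Proposition 3

This is the two-term case of a classical inequality for weak majorization [12], which we prove directly. Let $M'=\min\{r_1,r_4\}$ and $m'=\min\{r_2,r_3\}$. If $m'\le M'$, then (7) holds term by term for every exponent, by (10).

Otherwise $M'<m'\le m<M$. The interval $[M'^\beta,m'^\beta]$ then lies to the left of $[m^\beta,M^\beta]$, and (7) says that it is no longer. The function $x^{\alpha/\beta}$ has a nonnegative, nondecreasing derivative, so it increases no more on the first interval than on the second. Thus $m'^\alpha-M'^\alpha\le M^\alpha-m^\alpha$, which is (7) with exponent $\alpha$. □

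### A.3 Proof of Proposition 2

For $I\le c_2$,
$$r_2-r_1\le c_2-c_1\le c_4-c_3=r_4-r_3.$$
This is (7) for $\beta=1$, and Proposition 3 gives all $\beta\ge1$. Proposition 1 covers $c_2\le I\le\frac{c_3+c_4}2$. If the two gaps are equal, the mirrored argument covers $I\ge c_3$. □

### A.4 Proof of Proposition 4

Since $M\le K$, (10) gives $m\le(1-h/K)M\le e^{-h/K}M$. Hence
$$r_2^\beta+r_3^\beta\le2e^{-\beta h/K}M^\beta\le M^\beta\le r_1^\beta+r_4^\beta.\qquad\square$$

[^1]: In the listing in [1], the last two lines of each block assign the lowered value, such as $A+E$ or $D+E$, to an edge outside $T_e$. We treat this as a misprint and assign the value to the companion it was computed from. Taken literally, those lines would not restore the cost of the truncated phase, which the accompanying text states is their purpose.
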